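# Bounding the Probability Ratio for Randomized Bits

Claude

*Autonomous unpublished manuscript*

## 1 Differential privacy for randomized bits

A **collection** consists of $n\ge 1$ bits, one per user. Each bit is flipped independently with **lie probability** $0<q<1/2$ and kept with probability $p:=1-q$. Only the number of 1s in the resulting **synthetic** collection is released. When the original collection contains $m$ ones, this number is

$$A_n(m)=X+Y,\qquad X\sim Bin(m,p),\quad Y\sim Bin(n-m,q)\quad\text{(independent)}.$$

Its mean is $\mu_m=nq+m(p-q)$, and its pmf $P_{n,m}(s):=\mathsf P[A_n(m)=s]$ is positive for $0\le s\le n$.

Differential privacy asks how much this pmf can change when one original bit is altered. The change is measured by the **privacy ratio** $P_{n,m}(s)/P_{n,m+1}(s)$, which is controlled by the following quantity.

**Definition.** The **probability ratio** is

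$$\rho_n(s;m):=\frac{P_{n,m}(s)}{P_{n,m}(s-1)},\qquad 1\le s\le n.$$

Since $P_{n,m}(-1)=0$, we set $\rho_n(0;m):=\infty$.

Indeed, for $0\le m\le n-1$ and $1\le s\le n-1$, conditioning on the report of the altered bit gives

$$\frac{P_{n,m}(s)}{P_{n,m+1}(s)}=\frac{q+p\,\rho_{n-1}(s;m)}{p+q\,\rho_{n-1}(s;m)},$$

which increases with $\rho_{n-1}(s;m)$. From here on we write $\rho$ for $\rho_n$.

For the all-zero collection the count is Binomial, and the probability ratio is explicit:

$$\rho(k;0)=\frac{(n+1-k)\,q}{k\,p},\qquad 1\le k\le n. \tag{1.1}$$

The aim is to compare every other collection with this one, at about the same distance below the mean. For $\delta>0$, put

$$s_m(\delta):=\lceil\mu_m-\delta\rceil\vee 0\qquad\text{and}\qquad R_m(\delta):=\rho(s_m(\delta);m).$$

The main result of Zhilyaev and Zeber [1, Proposition 6.1] is that

$$R_m(\delta)\le R_0(\delta+2)\qquad\text{for } m=0,\dots,n,$$

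whenever $\delta>\sqrt{npq}+1$. In Section 2 we prove this for every $\delta>0$, using only Jensen's inequality. Section 3, which is independent of Section 2, gives a direct proof of their recursion for records of several bits [1, Proposition 3.2].

## 2 The probability ratio

Given $X+Y=s$, the conditional means of $X$ and $Y$ add up to $s$. We show that a large probability ratio forces both means to be small. The ratio can therefore be large only when $s$ is small.

### 2.1 The conditional mean of a Binomial summand

**Lemma 2.1.** *Let $S=U+V$, where $U\sim Bin(N,\theta)$ with $N\ge0$ and $0<\theta<1$, and $V$ is integer-valued and independent of $U$. Suppose $\mathsf P[S=s]$ and $\mathsf P[S=s-1]$ are positive, and let $r=\mathsf P[S=s]/\mathsf P[S=s-1]$. Then*

$$\mathsf E[U\mid S=s]\le (N+1)\,\frac{\theta}{\theta+(1-\theta)r}.$$

*Proof.* For $u=0,\dots,N$ we have $\mathsf P[U=u-1]=h(u)\,\mathsf P[U=u]$, where

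$$h(u):=\frac{1-\theta}{\theta}\cdot\frac{u}{N+1-u}$$

is convex on $[0,N]$. Write $\bar u=\mathsf E[U\mid S=s]$. Discarding the outcomes with $U=N$ from the event $\{S=s-1\}$, and then applying Jensen's inequality, we get

$$\frac1r\ \ge\ \sum_{u=0}^N\frac{\mathsf P[U=u-1]\,\mathsf P[V=s-u]}{\mathsf P[S=s]}\ =\ \mathsf E[h(U)\mid S=s]\ \ge\ h(\bar u).$$

Thus $(1-\theta)r\bar u\le\theta(N+1-\bar u)$, which is the stated bound. $\square$

### 2.2 Bounding the probability ratio

**Proposition 2.1.** *Let $n\ge1$, $0<q<1/2$, $0\le m\le n$ and $\delta>0$. Then*

$$\rho(s;m)\le R_0(\delta+2)\qquad\textit{for every integer } s \textit{ with } s_m(\delta)\le s\le n.$$

*In particular, $R_m(\delta)\le R_0(\delta+2)$.*

*Proof.* Let $k=s_0(\delta+2)$. If $k=0$, the right-hand side is infinite. Otherwise $1\le k<nq-\delta-1$, so

$$s\ \ge\ \mu_m-\delta\ >\ k+1+m(p-q). \tag{2.1}$$

Put $r=\rho(s;m)$, $a=p/(p+qr)$ and $b=q/(q+pr)$. Then $a\le1$ and, since $p+q=1$,

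$$a-b=\frac{(p-q)\,r}{r+pq(r-1)^2}\le p-q.$$

Apply Lemma 2.1 to $X$ and to $Y$, and add the two bounds:

$$\begin{aligned}
s&\le(m+1)a+(n-m+1)b\\
&=(n+1)b+a+m(a-b)\ \le\ (n+1)b+1+m(p-q).
\end{aligned}\tag{2.2}$$

Comparing (2.1) with (2.2) gives $k<(n+1)q/(q+pr)$. By (1.1), this says that $r<\rho(k;0)=R_0(\delta+2)$. $\square$

**Remark.** The argument in [1] first establishes a three-term recurrence for $P_{n,m}$ by induction. It combines the recurrence with monotonicity of $\rho$ in $s$, which is stated there without proof, and with rounding estimates to reach a quadratic inequality. That inequality is the source of the restriction $\delta>\sqrt{npq}+1$. The proof above needs no recurrence, induction or monotonicity. For an approximate differential privacy analysis of the same mechanism, see Cheu, Smith, Ullman, Zeber and Zhilyaev [2].

**Remark.** Lemma 2.1 adapts a classical device, which is to write the score of a sum as a conditional expectation of the score of a summand and then use Jensen's inequality. It appears in Blachman's proof of Stam's inequality [3]. Discrete versions are due to Kagan [4] and to Kontoyiannis, Harremoës and Johnson [5], among others. Here Jensen's inequality is applied to the Binomial ratio $h$ itself.

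**Remark.** The closest earlier estimates to (2.2) that we know of are Pitman's bounds on ratios of consecutive probabilities of a Bernoulli sum [7]. They come from applying Darroch's theorem, that a mode lies within 1 of the mean [6], to an exponentially tilted distribution. In our notation they give $s-1\le ma+(n-m)b$, which could replace the first line of (2.2). Lemma 2.1 makes Darroch's theorem, tilting and log-concavity unnecessary.

### 2.3 The size of the shift

In a bound valid for all $\delta>0$, the shift 2 cannot be reduced.

**Claim.** *For each $0\le c<2$ there are $n\ge1$, $0<q<1/2$ and $0<\delta<1$ such that $R_n(\delta)>R_0(\delta+c)$.*

*Proof.* Choose $\delta>0$ with $2\delta+c<2$. Then choose an integer $j\ge2$ so large that $\lambda:=j-\delta$ satisfies $\lambda^2<j^2-1$. For large $n$ take $q=\lambda/n$, so that

$$s_n(\delta)=n-j\qquad\text{and}\qquad s_0(\delta+c)=\lceil j-2\delta-c\rceil\ge j-1.$$

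Both $A_n(n)$ and $A_n(0)$ are Binomial. As $n\to\infty$,

$$R_n(\delta)=\frac{(j+1)p}{(n-j)q}\to\frac{j+1}{\lambda},\qquad R_0(\delta+c)\le\frac{(n-j+2)q}{(j-1)p}\to\frac{\lambda}{j-1}.$$

The first limit exceeds the second because $\lambda^2<j^2-1$. $\square$

These examples do not address the best shift in the narrower range $\delta>\sqrt{npq}+1$.

## 3 The distribution of the counts for bit vectors

Now let each record consist of $L$ bits, all randomized independently. List $\{0,1\}^L$ in decreasing binary order as $v^L_1,\dots,v^L_{2^L}$. Suppose the original collection holds $m_i$ copies of $v_i^L$, and let $\mathbf A_L(\mathbf m)$ be the corresponding vector of counts in the synthetic collection. For $L=0$ there is only the empty record, and $\mathbf A_0$ is the identity.

For $L\ge1$ put $d=2^{L-1}$. Then $v_i^L=(1,v_i^{L-1})$ and $v^L_{d+i}=(0,v_i^{L-1})$ for $1\le i\le d$. We call $v_i^{L-1}$ the **tail** of these two records. The number of original records with this tail is $\overline m_i:=m_i+m_{d+i}$.

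**Proposition 3.1** ([1, Proposition 3.2])**.** *Let $L\ge1$, and let $\mathbf T=(T_1,\dots,T_d)$ with $T_i\sim Bin(m_i,p)+Bin(m_{d+i},q)$, all $2d$ Binomials being independent. For a count vector $\mathbf s=(\mathbf s',\mathbf s'')$ split into halves of length $d$,*

$$\mathsf P[\mathbf A_L(\mathbf m)=\mathbf s]=\sum_{\mathbf t}\mathsf P[\mathbf T=\mathbf t]\;\mathsf P[\mathbf A_{L-1}(\mathbf t)=\mathbf s']\;\mathsf P[\mathbf A_{L-1}(\overline{\mathbf m}-\mathbf t)=\mathbf s''],$$

*where the sum is over integer vectors with $0\le t_i\le\overline m_i$ and $\sum_i t_i=\sum_i s'_i$.*

*Proof.* Randomize the leading bits first, and let $T_i$ count the records with tail $v_i^{L-1}$ whose leading bit is reported as 1. Then $\mathbf T$ has the stated distribution. Condition on all the reported leading bits, and suppose they give $\mathbf T=\mathbf t$. The records now beginning with 1 have tail counts $\mathbf t$, and the others have tail counts $\overline{\mathbf m}-\mathbf t$.

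The tails are randomized independently of one another and of the leading bits. Hence the two halves of the output are conditionally independent, and are distributed as $\mathbf A_{L-1}(\mathbf t)$ and $\mathbf A_{L-1}(\overline{\mathbf m}-\mathbf t)$. Averaging over the leading bits gives the formula. Terms with $\sum_i t_i\ne\sum_i s'_i$ vanish because randomization preserves the number of records. $\square$
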